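\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1in]{geometry}

\title{Subtraction gives a polynomial speedup for the exact Hough transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\patset}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\maketitle

\begin{abstract}
The exact Hough transform sums an $n\times n$ image along $\Theta(n^2)$ digital straight lines. Its best published algorithm takes $O(n^{8/3})$ operations. It is shown that after an explicit adjustment of the standard slopes, which moves each line by at most any prescribed fraction of a pixel, the transform takes $O(n^{7/3+\eps})$ arithmetic operations with complex constants. For images with $O(\log n)$-bit integer pixels it takes time $n^{7/3}\log^{O(1)}n$. For the unadjusted slopes, $O(n^{2.49})$ additions and subtractions compute all the sums up to a common integer factor. Neither operation count is attainable with additions alone, since both line families then require $\Omega(n^{5/2})$ operations.
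\end{abstract}

\section{Introduction}

The most direct discretization of the Radon transform replaces each line by the nearest pixel in every column. For an $n\times n$ image $\{f_{xy}\}$ and slopes $\alpha_0,\dots,\alpha_{n-1}\in[0,1]$ this gives the classical, or {\slshape exact}, Hough transform
\begin{equation}\label{hough}
(e,s)\mapsto\sum_{x=0}^{n-1}f_{x,\,[\alpha_e x]+s},\qquad 0\le e<n,\quad s\in\mathbb Z,
\end{equation}
where $[\cdot]$ is rounding to the nearest integer. Other directions are obtained by reflecting the image. The slopes should cover $[0,1]$ with gaps of order $1/n$, and the standard choice is $\alpha_e=e/(n-1)$.

The fast Hough transform~\cite{gotz,brady} takes $O(n^2\log n)$ additions, but its patterns deviate from lines by $\Theta(\log n)$ pixels. The deviation can be made bounded with $O(n^2\log^3n)$ additions~\cite{superpixel}, although the patterns still need not be digital straight lines. Progress on~(\ref{hough}) itself has been slower. Khanipov proved that it needs $\Omega(n^2\log n)$ additions, and asked whether $o(n^3)$ suffice, whether the lower bound can be raised, and whether subtraction changes the asymptotic complexity~\cite{source}. He then obtained an $O(n^3/\log n)$ upper bound~\cite{ensemble}. Nikolaev et al.~\cite{asd} improved it to $O(n^{8/3})$ for $n$ a power of $8$. We know of no better published bound, with or without subtraction.

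In this paper we give two faster algorithms. The first uses the freedom in the choice of slopes. We move each standard slope to a nearby fraction of a special form, displacing the lines by at most $\lambda$ pixels for an arbitrarily small fixed $\lambda>0$. The new lines are rasterized exactly as in~(\ref{hough}), and the transform takes
$$O(n^{7/3+\eps})$$
arithmetic operations with complex constants (theorem~\ref{adjusted_theorem}). On integer images of logarithmic bit depth, ordinary Fourier transforms give the exact sums in time $n^{7/3}\log^{O(1)}n$. The second algorithm keeps the standard slopes and takes
$$O(n^{2.49})$$
additions and subtractions, producing the sums multiplied by one common integer (corollary~\ref{standard_corollary}).

Both exponents are less than $5/2$. We include a short proof that without subtraction either transform needs $\Omega(n^{5/2})$ operations, even if a common factor is allowed. Subtraction therefore changes the exponent of the classical Hough transform, which answers the last of Khanipov's questions above.

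Several ingredients are borrowed. Rational directions are familiar from the Mojette transform~\cite{mojette}, which sums over the lattice points lying exactly on a line. The first algorithm uses multipoint evaluation~\cite{HL} or, in its integer version, the Taylor series method for nonuniform Fourier transforms~\cite{AD}. The second uses a rounded form of Bluestein's identity~\cite{bluestein} and the classical fact that fast matrix multiplication makes it cheap to apply one matrix to many vectors. The lower bound combines Nechiporuk-type gate counting (see~\cite{CLB,chazelle}) with the use of near-boundary points, as in halfspace range searching~\cite{AMX}.

Section~\ref{models} defines the line families and the computational models. Sections~\ref{adjusted} and~\ref{standard} treat the adjusted and the standard slopes. Section~\ref{monotone} proves the lower bound and the separation, and section~\ref{conclusion} lists what remains open.

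\section{Digital lines and complexity}\label{models}

Put $N=n-1$ and $I=\{0,\dots,N\}^2$. Pixel $(x,y)\in I$ lies in column $x$ and carries a variable $f_{xy}$. Outside $I$ we set $f_{xy}=0$. We write $[t]=\lfloor t+\frac12\rfloor$, $\{t\}=t-\lfloor t\rfloor$, and $\|t\|$ for the distance from $t$ to $\mathbb Z$. Throughout, $n$ is sufficiently large. A bound containing $\eps$ holds for every fixed $\eps>0$, with a constant depending on $\eps$.

\begin{definition}
For slopes $\alpha_0,\dots,\alpha_N\in[0,1]$, the line family consists of all non-empty patterns
$$T_{e,s}=I\cap\{(x,[\alpha_ex]+s)\mid x\in\mathbb Z\},\qquad 0\le e\le N,\quad s\in\mathbb Z.$$
The family is $\lambda$-regular if $|N\alpha_e-e|\le\lambda$ for every $e$. The standard family $\patset S_n$ has $\alpha_e=e/N$.
\end{definition}

The index $e$ is called the {\slshape elevation}. Over the whole image, each real line of a $\lambda$-regular family stays within $\lambda$ pixels of the corresponding standard one.

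A circuit {\slshape computes} a pattern set $\patset T$ if it outputs the sum of the pixels of each $T\in\patset T$. As in~\cite{source}, $\mathrm{SUM2}(\patset T)$ is the least number of binary additions needed, and $\mathrm{OR2}(\patset T)$ is the same quantity for boolean pixels and the operation $\vee$. We add two measures that allow cancellation.

\begin{definition}
$\mathrm{SUB}(\patset T)$ is the least number of binary additions and subtractions producing all pattern sums multiplied by one common positive integer.
\end{definition}

\begin{definition}
$\mathrm{LIN}(\patset T)$ is the least number of gates $(u,v)\mapsto au+bv$, with constants $a,b\in\mathbb C$, in a circuit computing $\patset T$.
\end{definition}

In our circuits the common factor is $n^{O(1)}$, and one exact division per output removes it.

\begin{proposition}\label{positive}
A circuit of gates $au+bv$ with $a,b\ge0$ that outputs positive multiples of all pattern sums has at least $\mathrm{OR2}(\patset T)$ gates.
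\end{proposition}
\begin{proof}
Delete the edges with coefficient zero and replace each gate by $\vee$. Nothing cancels in the original circuit, so a pixel has a path to an output exactly when it belongs to the corresponding pattern.
\end{proof}

It is convenient to encode the columns and the outputs by Laurent polynomials:
\begin{equation}\label{polyform}
F_x(z)=\sum_{y=0}^N f_{xy}z^{-y},\qquad H_e(z)=\sum_{x=0}^N z^{[\alpha_ex]}F_x(z).
\end{equation}
The sum over $T_{e,s}$ is the coefficient of $z^{-s}$ in $H_e$, and all exponents of $H_e$ lie in $[-N,N]$.

We use two published results. The first is the amortized multipoint evaluation theorem of van der Hoeven and Lecerf.

\begin{theorem}[\cite{HL}]\label{multipoint}
Fix $k$. For any $B\ge2$ and any $B^k$ points of $\mathbb C^k$, after a precomputation depending only on the points, a polynomial of degree less than $B$ in each of $k$ variables can be evaluated at all these points with $O(B^k\log^{O(1)}B)$ arithmetic operations.
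\end{theorem}

The values are linear in the coefficients. Differentiating the computation at a generic input therefore gives a circuit of gates $au+bv$ with the same size bound.

Let $\omega(\kappa)$ be the infimum of those $\beta$ for which the product of a $b\times b$ matrix and a $b\times b^\kappa$ matrix has bilinear rank $O(b^\beta)$ over $\mathbb Q$. The second result is due to Le Gall and Urrutia.

\begin{theorem}[\cite{LU}]\label{rectangular}
$\omega(3)\le4.199712$.
\end{theorem}

\section{Adjusted slopes}\label{adjusted}

We will express a sum along slope $\alpha$ through $c$ values of a polynomial that depends on $\alpha$ only through the fractional part of $c\alpha$. Thus we want slopes that have small multiples lying, modulo $1$, in a small common set. Both sizes can be made about $n^{1/3}$. Put $D=\lceil n^{1/3}\rceil$ and let $0<\lambda\le\frac14$.

\begin{definition}
Let $\eta=\lambda D/N$, and let $a_e/b_e$ be a fraction with the least positive denominator in the interval $J_e=[De/N-\eta,\;De/N+\eta]$. The adjusted family $\patset A_{n,\lambda}$ has slopes
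$$\alpha_e=\frac{a_e}{b_eD},\qquad e=0,\dots,N.$$
\end{definition}

Here $\alpha_0=0$, $\alpha_N=1$, and the family is $\lambda$-regular. The fractions are found by the continued fraction algorithm. Some denominators are large, but their mean is small. Estimates of this kind go back to~\cite{KM}.

\begin{proposition}\label{denominators}
$\sum_e b_e=O(n^{4/3}/\lambda)$.
\end{proposition}
\begin{proof}
The intervals $J_e$ are disjoint and lie in $[-1,D+1]$. Let $K\ge1$ be an integer. If $b_e>K$, then $J_e$ lies in a gap between consecutive fractions with denominators at most $K$. Call these denominators $b\le b'$. By the basic properties of Farey sequences, $b+b'>K$ and the gap has length $1/(bb')<2/(bK)$. This length is at least $2\eta$, so $b<1/(\eta K)$.

There are $O(Db)$ fractions with denominator $b$ in $[-1,D+1]$, each adjacent to two gaps. The gaps in question therefore have total length
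$$O\Bigl(\sum_{b<1/(\eta K)}Db\cdot\frac1{bK}\Bigr)=O\Bigl(\frac{D}{\eta K^2}\Bigr).$$
Dividing by $2\eta$ gives $\#\{e\mid b_e>K\}=O(n^{5/3}/(\lambda K)^2)$. Now write $\sum_eb_e=\sum_{K\ge0}\#\{e\mid b_e>K\}$. Use this estimate for $K>n^{1/3}/\lambda$ and the trivial bound $n$ for the other terms.
\end{proof}

For $0\le r<D$ and $z\ne0$ define
$$G_{r,z}(U,W)=\sum_{x=0}^N F_x(z)\,U^xW^{\lfloor rx/D\rfloor}.$$
For a given $z$, these $D$ polynomials serve all $n$ slopes.

\begin{lemma}\label{identity}
Put $c=2b_e$ and $p=2a_e$, and write $p=kD+r$ with $0\le r<D$. For every complex $z\ne0$,
\begin{equation}\label{main_identity}
H_e(z)=\sum_{\zeta^c=z}\mu_c(\zeta)\,G_{r,z}(\zeta^k,\zeta),\qquad\text{where}\quad \mu_c(\zeta)=\frac1c\sum_{j=0}^{c-1}\zeta^{c/2-j}.
\end{equation}
\end{lemma}
\begin{proof}
For an integer $v$, the mean of $\zeta^v$ over the $c$ roots of $\zeta^c=z$ is $z^{v/c}$ if $c\mid v$, and zero otherwise. Hence for every integer $u$,
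$$\sum_{\zeta^c=z}\mu_c(\zeta)\,\zeta^u=z^{\lfloor(u+c/2)/c\rfloor}.$$
Take $u=\lfloor px/D\rfloor=kx+\lfloor rx/D\rfloor$. Since $c/2$ is an integer,
$$\Bigl\lfloor\frac{u+c/2}{c}\Bigr\rfloor=\Bigl\lfloor\frac{px/D+c/2}{c}\Bigr\rfloor=[\alpha_ex].$$
Multiply by $F_x(z)$ and sum over $x$.
\end{proof}

The polynomial $G_{r,z}$ has only $n$ terms, although both its degrees may be of order $n$. Its exponents form a digital line, so a change of lattice basis makes it dense.

\begin{lemma}\label{evaluation}
For any $n$ fixed points with non-zero coordinates, the values of $G_{r,z}$ at these points can be computed from its coefficients by $O(n^{1+\eps})$ linear gates.
\end{lemma}
\begin{proof}
The map $(x,y)\mapsto(x/n,\;y-rx/D)$ takes $\mathbb Z^2$ to a lattice of covolume $1/n$. It takes each exponent vector of $G_{r,z}$ to a vector of length at most $\sqrt2$. Choose a Lagrange--Gauss reduced basis $v_1,v_2$ of this lattice. The angle between $v_1$ and $v_2$ is between $60^\circ$ and $120^\circ$, and their lengths are the successive minima. The images of $(1,0)$ and $(0,1)$ show that $|v_i|\le\sqrt2$. Also $|v_1||v_2|\ge1/n$.

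If $|u_1v_1+u_2v_2|\le\sqrt2$, the angle condition gives $|u_i|\le2/|v_i|$. So the integer $u_i$ ranges over an interval of $A_i\le6/|v_i|$ values, and $n\le A_1A_2\le36n$. Let $Y_1,Y_2$ be the Laurent monomials in $U,W$ whose exponent vectors map to $v_1,v_2$. Up to a monomial factor, $G_{r,z}$ is a polynomial of degree less than $A_i$ in $Y_i$, with the same coefficients.

Put $B=\lceil n^{\eps/3}\rceil$, write the exponents of $Y_1,Y_2$ in base $B$, and treat the powers $Y_i^{B^j}$ as separate variables. The result has degree less than $B$ in each of $k'=O(1/\eps)$ variables, where $n\le B^{k'}\le36nB^2$. Apply theorem~\ref{multipoint}.
\end{proof}

\begin{theorem}\label{adjusted_theorem}
For $0<\lambda\le\frac14$,
$$\mathrm{LIN}(\patset A_{n,\lambda})=O(n^{7/3+\eps}/\lambda).$$
If $\lambda$ is a fixed rational number and the pixels are $O(\log n)$-bit integers, all sums over $\patset A_{n,\lambda}$ can be found exactly in deterministic time $n^{7/3}\log^{O(1)}n$ on a random access machine, including all precomputation.
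\end{theorem}
\begin{proof}
Let $n'$ be the power of two in $[2n,4n)$. Evaluate every $F_x$ at all roots $z$ of $z^{n'}=1$. Once the values $H_e(z)$ are known, inverse transforms recover the coefficients of every $H_e$. These Fourier transforms take $O(n^2\log n)$ operations in total.

For one $z$, formula~(\ref{main_identity}) asks for $2\sum_eb_e$ values of $D$ polynomials. Group them into batches of at most $n$ values of a single polynomial. By proposition~\ref{denominators} there are $O(D+n^{1/3}/\lambda)$ batches. By lemma~\ref{evaluation} they cost $O(n^{4/3+\eps}/\lambda)$ gates, which also covers the sums in~(\ref{main_identity}). Summing over $z$ proves the first statement.

For the second statement we replace lemma~\ref{evaluation} by a numerical procedure. Write $E(t)=\exp(2\pi\mathrm it)$. A root in~(\ref{main_identity}) has the form $\zeta=E(\varphi)$ with $0\le\varphi<1$. Write $\varphi p/D=(\nu+\rho)/n'$ with $\nu\in\mathbb Z$ and $0\le\rho<1$. Then
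$$\zeta^{\lfloor px/D\rfloor}=E(\nu x/n')\;E(\rho x/n')\;E(-\varphi\{rx/D\}).$$
Expanding the last two factors gives
\begin{equation}\label{taylor}
G_{r,z}(\zeta^k,\zeta)=\sum_{j,l\ge0}\frac{(2\pi\mathrm i\rho)^j(-2\pi\mathrm i\varphi)^l}{j!\;l!}\;\sum_{x=0}^N F_x(z)\Bigl(\frac x{n'}\Bigr)^{j}\Bigl\{\frac{rx}D\Bigr\}^{l}E\Bigl(\frac{\nu x}{n'}\Bigr).
\end{equation}
The inner sums are bounded by $n^{O(1)}$ uniformly in $j,l$. For any fixed $C$, keeping $j,l=O(\log n)$ therefore leaves an error below $n^{-C}$. For given $z,r,j,l$, one Fourier transform of length $n'$ yields the inner sums for all $\nu$. We thus need $O(nD\log^2n)$ such transforms, followed by $O(\log^2n)$ operations for each of the $O(n^{7/3})$ required values.

Each constant can be computed to $O(\log n)$ bits in time $\log^{O(1)}n$. For $\mu_c(\zeta)$ one sums the geometric progression, and $|\mu_c(\zeta)|\le1$. The algorithm has a bounded number of stages, each consisting of Fourier transforms or of linear combinations with bounded coefficients. Errors therefore grow by a factor of at most $n^{O(1)}$. With $C$ large enough and $O(\log n)$-bit fixed-point arithmetic, every output has error below $\frac12$. The true outputs are integers, so rounding recovers them.
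\end{proof}

\section{Standard slopes}\label{standard}

When $N$ is prime, the slopes $e/N$ with $0<e<N$ have no small denominators, and we need a different method. We first compute a coarse transform, which picks the wrong pixel only where rounding is nearly tied. We then show that the corrections can be packed into small matrices of short vertical shifts. Each such matrix acts identically on many horizontal bands of the image, so fast matrix multiplication applies.

Fix an integer $\kappa\ge1$ and a number $0\le\gamma<\frac13$ with $\omega(\kappa)\le\kappa+1+\gamma$. Put $\tau=1/(10+2\gamma+8\kappa)$ and choose integers
$$M=\Theta(n^{1/2-(1-3\gamma)\tau}),\qquad R=\Theta(n^{2(1-\gamma)\tau}),\qquad h=\Theta(n^{2(1+\gamma)\tau}),$$
with $M$ even. Let $Q=MR=\Theta(n^{1/2+(1+\gamma)\tau})$ and $w=2hR=\Theta(n^{4\tau})$. Comparing exponents gives
\begin{equation}\label{parameters}
Qw^{\kappa+1}=\Theta(n),\qquad \frac Qh=\Theta\Bigl(\frac nQ\Bigr),\qquad w^\gamma\,\frac nQ=\Theta(M),\qquad \frac nh=O(M^2).
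\end{equation}
For large $n$ we also have $4h<Q$ and $Qh\le Qw\le n$. Our aim is a circuit of size $O(n^{2+\eps}M)$.

The first proposition is the usual tensor power construction, stated without multiplications.

\begin{proposition}\label{product}
Let $A$ be a fixed $v\times v$ matrix of polynomials of degree less than $L$ with coefficients in $\{0,\pm1\}$. Let $X$ be a $v\times v^\kappa$ matrix of polynomials of degree less than $L$ with variable coefficients. Then $m^jAX$ can be computed with $O(v^{\omega(\kappa)+\eps}L^{1+\eps})$ additions and subtractions. Here the positive integer $m$ depends only on $\kappa$ and $\eps$, and $j=O(\log 2vL)$.
\end{proposition}
\begin{proof}
For a large constant $b$, the $b\times b$ by $b\times b^\kappa$ matrix product has rank $r_1\le b^{\omega(\kappa)+\eps/2}$. The product of polynomials of degree less than $b$ has rank $r_2=2b-1\le b^{1+\eps/2}$. Clearing denominators, we write $m$ times either product of $a$ and $x$ as $W(Ua\odot Vx)$. Here $U,V,W$ are integer matrices and $\odot$ is the entrywise product.

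Take the tensor product of $j_1=\lceil\log_bv\rceil$ copies of the first identity and $j_2=\lceil\log_bL\rceil$ copies of the second. Put $j=j_1+j_2$ and $P=r_1^{j_1}r_2^{j_2}$. After padding with zeros and writing exponents in base $b$, this identity computes $m^jAX$ in $j_2$ variables. Returning to one variable takes at most $P$ additions.

The tensor products of the matrices $V$ and $W$ are applied one factor at a time. No intermediate array has more than $P$ entries, so this costs $O(jP)$ operations. The matrices $U$ turn the fixed $A$ into $P$ fixed integers of $O(j+1)$ bits. Multiplying by one of them takes $O(j+1)$ additions and subtractions. The total is $O((j+1)P)$.
\end{proof}

All factors arising below are powers of $m$ of size $n^{O(1)}$. Bringing values to a common factor costs $O(\log n)$ additions per value, so we ignore these factors from now on.

Put $t_e(x)=[ex/N]$ and define its coarse version by
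$$g(u)=\Bigl\lfloor\frac{Mu^2}{2N}\Bigr\rfloor,\qquad \tilde t_e(x)=\Bigl[\frac{g(e+x)-g(e)-g(x)}M\Bigr].$$
The number being rounded differs from $ex/N$ by less than $2/M$. Hence $|t_e(x)-\tilde t_e(x)|\le1$, and the two values agree outside the set of {\slshape critical columns}
$$X_e=\{0\le x\le N\mid \|ex/N+\tfrac12\|\le2/M\}.$$
With $\tilde H_e=\sum_xz^{\tilde t_e(x)}F_x$ we get
\begin{equation}\label{correction}
H_e=\tilde H_e+\sum_{x\in X_e}\bigl(z^{t_e(x)}-z^{\tilde t_e(x)}\bigr)F_x.
\end{equation}

\begin{lemma}\label{coarse}
All $\tilde H_e$ can be computed with $O(n^{2+\eps}M)$ additions and subtractions.
\end{lemma}
\begin{proof}
Put $\hat f(x,v)=f_{x,\lfloor(v-g(x))/M\rfloor}$ and $v_0=Ms+M/2-g(e)$. The coefficient of $z^{-s}$ in $\tilde H_e$ is $\sum_x\hat f(x,v_0+g(e+x))$. This is the coefficient of $U^eW^{-v_0}$ in
$$\Bigl(\sum_{u=0}^{2N}U^uW^{g(u)}\Bigr)\Bigl(\sum_{x,v}\hat f(x,v)\,U^{-x}W^{-v}\Bigr).$$
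The exponents of $U$ are $O(n)$ and those of $W$ are $O(nM)$. Substituting a suitable power of $U$ for $W$ gives a single product of univariate polynomials of degree $O(n^2M)$, the first with fixed coefficients in $\{0,1\}$. Apply proposition~\ref{product} to $1\times1$ matrices.
\end{proof}

There are about $n/M$ critical columns for a typical slope. Adding the corrections one at a time would cost about $n^3/M$, and no choice of $M$ would then beat the exponent $5/2$. The rest of the section reduces this cost.

\begin{proposition}\label{count}
For $k\in\mathbb Z$, $\beta\in\mathbb R$ and $\rho\ge0$, the number of integers $0\le x<2n$ with $\|kx/N+\beta\|\le\rho$ is $O(\rho n+\gcd(k,N))$.
\end{proposition}
\begin{proof}
Over $N$ consecutive integers, $kx/N$ takes $N/\gcd(k,N)$ equally spaced values modulo $1$, each $\gcd(k,N)$ times.
\end{proof}

\begin{definition}
Elevation $e$ is exceptional if $\gcd(e,N)>N/M$, or if $\|ae/N\|\le1/(hQ)$ for some integer $1\le a\le Q$. Otherwise it is ordinary.
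\end{definition}

\begin{proposition}\label{exceptional}
Given the $\tilde H_e$, all $H_e$ with exceptional $e$ can be computed with $O(n^{2+\eps}M)$ additions and subtractions.
\end{proposition}
\begin{proof}
Let $d(N)=O(n^\eps)$ be the number of divisors of $N$. If $\gcd(e,N)>N/M$, the reduced denominator of $e/N$ is a divisor of $N$ less than $M$. There are at most $Md(N)$ such elevations, and each is computed directly with $O(n^2)$ additions.

By proposition~\ref{count}, the number of other exceptional elevations is at most
$$\sum_{a\le Q}O\Bigl(\frac n{hQ}+\gcd(a,N)\Bigr)=O\Bigl(\frac nh+Qd(N)\Bigr)=O\Bigl(\frac{n^{1+\eps}}h\Bigr).$$
Each has $|X_e|=O(n/M)$, so~(\ref{correction}) costs $O(n^2/M)$. By~(\ref{parameters}) the total is $O(n^{3+\eps}/(hM))=O(n^{2+\eps}M)$.
\end{proof}

If $\|qe/N\|\le1/Q$, a near tie persists for about $R$ steps of length $q$. A single $q$ typically suits only a fraction $O(1/Q)$ of the slopes. The next lemma shows that suitable steps can be found among small multiples of far fewer than $Q$ numbers.

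\begin{lemma}\label{steps}
There is a set $S\subseteq\{1,\dots,Q\}$ of size $O((Q/h)\log^2n)$ with the following property. For every ordinary $e$ there are $a\in S$ and an integer $h<c\le2h$ with $\|ace/N\|\le1/Q$.
\end{lemma}
\begin{proof}
Fix an ordinary $e$. For each prime $c\in(h,2h]$, Dirichlet's approximation theorem gives $1\le a_c\le Q$ with $\|a_cce/N\|\le1/Q$. We claim that the $a_c$ are distinct.

Suppose $a_c=a_{c'}=a$ for primes $c\ne c'$. Write $ace/N=j+\delta$ and $ac'e/N=j'+\delta'$ with integers $j,j'$ and $|\delta|,|\delta'|\le1/Q$. Then
$$|c'j-cj'|=|c\delta'-c'\delta|\le4h/Q<1.$$
So $c'j=cj'$ and $c$ divides $j$. This gives $\|ae/N\|\le|\delta|/c\le1/(hQ)$, which is impossible for ordinary $e$.

By Chebyshev's estimate, $\Omega(h/\log h)$ elements of $\{1,\dots,Q\}$ therefore suit $e$. A random sample of $O((Q/h)\log^2n)$ elements misses all of them with probability less than $1/n$. Some sample thus works for every ordinary $e$.
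\end{proof}

Assign each ordinary elevation to one such $a\in S$. Partition the non-negative integers into {\slshape $a$-blocks}
$$\{x_0+au\mid 0\le u<w\},\qquad x_0=iaw+j,\quad i\ge0,\quad 0\le j<a.$$
Since $aw\le n$, the blocks meeting $[0,N]$ lie in $[0,2n)$. There are at most $2n/w$ of them for each $a$.

\begin{lemma}\label{blocks}
If an ordinary $e$ is assigned to $a$, then $X_e$ meets $O(n/Q)$ of the $a$-blocks.
\end{lemma}
\begin{proof}
Take $c$ from lemma~\ref{steps}, so that $R\le w/c<2R$. A block containing $x\in X_e$ contains at least $R$ integers $x'=x+lac$, all with $|l|<2R$. Each of them satisfies
$$\|ex'/N+\tfrac12\|\le2/M+2R/Q=4/M.$$
By proposition~\ref{count}, only $O(n/M)$ integers in $[0,2n)$ satisfy this inequality. The blocks are disjoint, so $O(n/(MR))$ of them meet $X_e$.
\end{proof}

\begin{theorem}\label{standard_theorem}
If $\kappa\ge1$ is an integer, $0\le\gamma<\frac13$ and $\omega(\kappa)\le\kappa+1+\gamma$, then
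$$\mathrm{SUB}(\patset S_n)=O(n^{5/2-\sigma+\eps}),\qquad\text{where}\quad\sigma=\frac{1-3\gamma}{10+2\gamma+8\kappa}.$$
\end{theorem}
\begin{proof}
Note that $n^2M=\Theta(n^{5/2-\sigma})$. By lemma~\ref{coarse} and proposition~\ref{exceptional}, it remains to compute the sums in~(\ref{correction}) for ordinary elevations. Split each sum according to the blocks of its assigned step $a$.

For each $a\in S$ and each $a$-block $V$, list the elevations assigned to $a$ whose critical columns meet $V$. Divide the list into groups of $w$, with at most one incomplete group. By lemma~\ref{blocks} the lists have total length $O(n^2/Q)$. By lemma~\ref{steps} and~(\ref{parameters}), the number of groups is
\begin{equation}\label{groups}
O\Bigl(\frac{n^2}{Qw}+|S|\,\frac nw\Bigr)=O\Bigl(\frac{n^2\log^2n}{Qw}\Bigr).
\end{equation}

Consider one group, and let $x_0$ be the first element of its block $V$. We must multiply the vector $(F_x)_{x\in V}$ by a fixed $w\times w$ matrix whose entries are $z^{t_e(x)}-z^{\tilde t_e(x)}$ or zero. The block spans fewer than $Qw$ columns and the slopes are at most $1$. After row $e$ is divided by $z^{t_e(x_0)-1}$, all entries are therefore polynomials of degree less than $L=Qw+3$. Multiplication by a power of $z$ only renames coefficients and is free.

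Cut each $F_x$ into pieces of $L$ consecutive coefficients. By~(\ref{parameters}) there are $O(w^\kappa)$ pieces. Placing the pieces of each $F_x$ in one row gives a $w\times O(w^\kappa)$ polynomial matrix. By proposition~\ref{product}, its product with the fixed matrix costs
$$O(n^\eps w^{\kappa+1+\gamma}L)=O(n^{1+\eps}w^{1+\gamma}).$$
Adding the resulting pieces to the polynomials $\tilde H_e$ takes $O(nw)$ further operations. Multiplying by~(\ref{groups}) and using~(\ref{parameters}) once more, we get $O(n^{3+\eps}w^\gamma/Q)=O(n^{2+\eps}M)$.
\end{proof}

Theorem~\ref{rectangular} allows $\kappa=3$ and $\gamma=\frac15$, for which $\sigma=\frac1{86}$. This proves

\begin{corollary}\label{standard_corollary}
$\mathrm{SUB}(\patset S_n)=O(n^{2.49})$.\qed
\end{corollary}

\begin{remark}
The bound $\omega(2)\le25/8$ from the recent preprint~\cite{uznanski} gives $\sigma=\frac1{42}$ and an exponent below $2.477$. No other statement here depends on it.
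\end{remark}

\section{Circuits without subtraction}\label{monotone}

We now show that cancellation is necessary for both algorithms. Fix any $\frac14$-regular family $\patset L$. Its slopes differ pairwise by at least $1/(2N)$. To the pattern $T_{e,s}$ attach the function $\ell(x)=\alpha_ex+s+\frac12$. Every pixel $(x,y)$ of the pattern has {\slshape depth}
$$\ell(x)-y=\{\alpha_ex+\tfrac12\}\in[0,1).$$
We will mark many pixels of small depth, and show that one gate can join marked pixels for only a few lines. Put
$$K=\lceil n^{1/3}\rceil,\qquad\delta=34/K,\qquad\Lambda=CK,$$
where $C$ is a sufficiently large integer constant.

\begin{lemma}\label{marking}
For $\Omega(n)$ elevations $e$ with $\alpha_e\le\frac12$ there is a set $Y_e$ of $\Omega(n^{2/3})$ columns such that:
\begin{enumerate}
\item $\{\alpha_ex+\frac12\}\le\delta$ for all $x\in Y_e$;
\item distinct columns of $Y_e$ are at least $\Lambda$ apart;
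\item if $x\in Y_e$ and $0<|\alpha_{e'}-\alpha_e|<3\delta/\Lambda$, then $\|(\alpha_{e'}-\alpha_e)x\|>2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Dirichlet's theorem, each slope has a reduced fraction $a/b$ with $b\le K$ and $|\alpha_e-a/b|\le1/(bK)$. One fraction serves at most $4N/(bK)+1$ slopes. Summing over $0\le a\le b\le K/32$ gives at most $N/4+O(K^2)$ slopes. Hence $\Omega(n)$ slopes $\alpha_e\le\frac12$ have such a fraction with $b>K/32$. Fix one of them.

Over any $b$ consecutive columns, the values $\alpha_ex+\frac12$ modulo $1$ are within $1/K$ of the respective points of a full grid with spacing $1/b$. Since $1/b+2/K<\delta$, one of the values lies in $[0,\delta]$. Choose such a column in each interval $[2i\Lambda,2i\Lambda+K)$ with $0\le i<\lfloor n/(2\Lambda)\rfloor$. This ensures properties 1 and 2.

Now discard the columns violating property 3. There are $O(\delta n/\Lambda)$ relevant elevations $e'$. Fix one, and put $\Delta=|\alpha_{e'}-\alpha_e|$, so that $1/(2N)\le\Delta<3\delta/\Lambda$. The set $\{x\in[0,N]\mid\|\Delta x\|\le2\delta\}$ consists of $O(\Delta n)$ intervals of length at most $4\delta/\Delta$. Each contains $O(\delta/(\Delta\Lambda))$ chosen columns. So $e'$ removes $O(\delta n/\Lambda)$ columns. In total we discard
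$$O(\delta^2n^2/\Lambda^2)=O(1/C)\cdot n/\Lambda$$
columns, with an absolute implied constant. For large $C$ at least half of the chosen columns remain.
\end{proof}

Call a line $(e,s)$ {\slshape selected} if $e$ is as in lemma~\ref{marking} and $0\le s\le N/2-1$. There are $\Omega(n^2)$ selected lines, and each has a pixel in every column. Its {\slshape marked} pixels are those in the columns $Y_e$.

\begin{definition}
A set of pixels serves a selected line if it is contained in the pattern of that line and includes at least two of its marked pixels.
\end{definition}

\begin{lemma}\label{serving}
Any set of pixels serves $O(n^{1/6})$ selected lines.
\end{lemma}
\begin{proof}
Suppose $A$ serves $t\ge2$ lines. Parallel patterns are disjoint, so we can order the attached functions $\ell_1,\dots,\ell_t$ by strictly increasing slope. Let $x_i$ and $x_i'\ge x_i+\Lambda$ be the columns of two marked pixels of line $i$ in $A$.

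Consider $\phi=\ell_{i+1}-\ell_i$, with slope $\Delta_i>0$. Every pixel of $A$ has non-negative depth for both lines, and a marked pixel has depth at most $\delta$ for its own line. Therefore
$$\phi(x_i)\ge-\delta,\qquad\phi(x_{i+1})\le\phi(x'_{i+1})-\Delta_i\Lambda\le\delta-\Delta_i\Lambda.$$
If $\Delta_i\Lambda\ge3\delta$, then $\phi(x_{i+1})\le-2\delta$. Otherwise property 3 gives $|\phi(x_i)|>2\delta$, and so $\phi(x_i)>2\delta$. In both cases
$$\Delta_i(x_i-x_{i+1})=\phi(x_i)-\phi(x_{i+1})\ge\delta.$$
In particular $x_1>\dots>x_t$. The first and last patterns share pixels in columns $x_1$ and $x_t$, so $|\ell_t-\ell_1|<1$ in both columns. This gives $(x_1-x_t)\sum_i\Delta_i<2$. By the Cauchy--Schwarz inequality,
$$(t-1)\sqrt\delta\le\sum_{i<t}\sqrt{\Delta_i(x_i-x_{i+1})}\le\sqrt{(x_1-x_t)\textstyle\sum_i\Delta_i}<\sqrt2.$$
Hence $t=O(\delta^{-1/2})=O(n^{1/6})$.
\end{proof}

\begin{theorem}\label{lower}
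Every $\frac14$-regular family $\patset L$ satisfies $\mathrm{OR2}(\patset L)=\Omega(n^{5/2})$.
\end{theorem}
\begin{proof}
Associate with each gate the set of pixels having a path to it. For a selected line, choose a tree of circuit edges leading from its marked pixels to its output. This binary tree has $\Omega(n^{2/3})$ leaves and hence $\Omega(n^{2/3})$ branching gates. The set of each branching gate serves the line. So there are $\Omega(n^{8/3})$ pairs consisting of a gate and a line that it serves. By lemma~\ref{serving}, each gate occurs in $O(n^{1/6})$ of them.
\end{proof}

By proposition~\ref{positive}, the same bound holds for additions, even with positive constants and scaled outputs. Together with theorem~\ref{adjusted_theorem} and corollary~\ref{standard_corollary} this gives

\begin{corollary}
For every fixed $0<\lambda\le\frac14$,
$$\frac{\mathrm{SUM2}(\patset S_n)}{\mathrm{SUB}(\patset S_n)}=\Omega(n^{1/100}),\qquad\frac{\mathrm{SUM2}(\patset A_{n,\lambda})}{\mathrm{LIN}(\patset A_{n,\lambda})}=\Omega(n^{1/6-\eps}).$$
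Both bounds also hold with $\mathrm{OR2}$ in place of $\mathrm{SUM2}$.\qed
\end{corollary}

\section{Conclusion}\label{conclusion}

The exponent $8/3$ of the exact Hough transform has been lowered to $7/3+\eps$ for slightly adjusted slopes, using complex constants. For the standard slopes it has been lowered to $2.49$, using additions, subtractions and a common output factor. Both algorithms are polynomially faster than every circuit without cancellation.

We do not claim that either exponent is optimal. It is open whether $7/3$ can be reached for the standard slopes, and whether any $\frac14$-regular family can be computed in $n^{2+o(1)}$ operations. For additions alone, a gap remains between the exponents $5/2$ and $8/3$.

The bounds are asymptotic. The circuit of section~\ref{standard} inherits the large constants of fast matrix multiplication. The integer algorithm of section~\ref{adjusted} needs only Fourier transforms and formulas~(\ref{main_identity}) and~(\ref{taylor}), so reducing its logarithmic factors seems the more promising route to a practical method.

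\end{document}
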